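\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{Maximin Shares with Special Externalities:\\ A Short Proof of Inapproximability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under externalities, an agent may gain or lose from the items that go to others. Mishra, Padala and Gujar showed that this can rule out every multiplicative approximation of the maximin share (MMS), even when valuations are additive and the identity of the recipient is irrelevant. Their proof relies on two earlier counterexamples to the existence of MMS allocations. We give a short proof that relies on no earlier result. One construction, with three agents and ten items, covers both goods with negative externalities and chores with positive externalities. For positive shares, a single instance defeats all approximation factors. For negative shares, the instance depends on the factor, as it must. The only combinatorial ingredient is that four odd numbers can be paired in exactly three ways.
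\end{abstract}

\noindent\textbf{Keywords:} Fair Division $\cdot$ Maximin Share $\cdot$ Externalities

\section{Introduction}

We study the division of indivisible items among agents who also care about the items they do not get. A firm may be harmed when a licence goes to a competitor, and a worker may benefit when a colleague takes a night shift. In the \emph{2-D} model of Mishra, Padala and Gujar~\cite{MPG}, an agent has one value for receiving an item and another for not receiving it. The usual model, without externalities, is called \emph{1-D}.

\paragraph{Fairness Notions.}
An agent's maximin share (MMS) is the utility it can secure by splitting the items into one bundle per agent and choosing last~\cite{Budish}. In 1-D with additive valuations, all shares can be met up to a constant factor, both for goods~\cite{KPW} and for chores~\cite{ARSW}. The main impossibility result of~\cite{MPG}, Theorem~2 there, says that no factor can be guaranteed in 2-D. We give a simpler proof of this theorem.

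\paragraph{Our Approach.}
With additive valuations, 2-D externalities let us shift an agent's utility by a constant, and so move its share close to zero. This idea is from~\cite{MPG}. The difficulty is to find an instance with no exact MMS allocation and to verify it; \cite{MPG} cites this step. We build an instance for which the verification takes a few lines. The items are four odd and six even integers. By parity, a division into three equal sums amounts to a pairing of the odd items. We assign one pairing to each agent, and perturb its values so that it rejects two of the three bundles arising from each other pairing.

\paragraph{Contributions.}
\begin{enumerate}
\item We give ten integers whose partitions into three equal sums are determined by parity, with no search over subsets (Lemma~\ref{lem:partitions}).
\item We deduce the impossibility theorem of~\cite{MPG} for three additive agents, with ten items in place of twelve (Theorem~\ref{thm:main}). The same argument handles goods with negative externalities and chores with positive externalities, and shares of either sign.
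\end{enumerate}

\subsection*{Related Work}

\noindent\textit{Externalities.}
The proof in~\cite{MPG} encodes the twelve-good instance of Kurokawa, Procaccia and Wang~\cite{KPW} and the twelve-chore instance of Aziz et al.~\cite{ARSW} in a table of 2-D values. It then invokes their non-existence theorems.

\smallskip
\noindent\textit{Small counterexamples.}
The shortest earlier route we know is to shift the nine-item instances of Feige, Sapir and Tauber~\cite{FST} instead. Their proof for goods takes the entrywise maximum of three value tables, finds the relevant bundles of value $40$ to $42$ by inspection, and checks the surviving partitions. Chores are treated with a separate instance. We use one more item and avoid both the inspection and the second instance. Ezra and Garbuz~\cite{EG} give four-agent, eleven-item instances with larger gaps, verified exhaustively. We do not improve any 1-D gap.

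\smallskip
\noindent\textit{Techniques.}
The plan of perturbing common weights that have few equal-sum partitions is due to~\cite{KPW}. Reversing the perturbation to pass from goods to chores appears in~\cite{ARSW}, and again in~\cite{EG,FG}. Congruences are used to restrict partitions for larger numbers of agents in~\cite{FST} and by Feige and Grinberg~\cite{FG}. What we add is the ten-item configuration and its perturbation.

\section{Preliminaries}

Let $N=\{1,\dots,n\}$ be the agents and $M$ a finite set of items. An \emph{allocation} $A=(A_1,\dots,A_n)$ is a partition of $M$ into possibly empty bundles, with $A_i$ going to agent $i$.

\paragraph{2-D Valuations.}
Agent $i$ obtains $v_{ik}$ if it receives item $k$, and $v'_{ik}$ otherwise. Valuations are additive throughout, so the utility of a bundle $S$ is
\begin{equation}\label{eq:def}
u_i(S)=\sum_{k\in S}v_{ik}+\sum_{k\in M\setminus S}v'_{ik}
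      =\sum_{k\in M}v'_{ik}+\sum_{k\in S}(v_{ik}-v'_{ik}).
\end{equation}
The items are \emph{goods with negative externalities} if $v_{ik}\ge 0\ge v'_{ik}$ for all $i,k$. They are \emph{chores with positive externalities} if $v_{ik}\le 0\le v'_{ik}$ for all $i,k$. By~\eqref{eq:def}, utilities are monotone in the first case and anti-monotone in the second, as~\cite{MPG} requires.

\paragraph{Important Definitions.}
We use the same notion of approximation as~\cite{MPG}.

\begin{definition}[MMS and its approximation]
The maximin share of agent $i$ is
\[
\mu_i=\max_{A}\,\min_{j\in N}u_i(A_j),
\]
where $A$ ranges over all allocations. When the shares are positive and $\alpha\in[0,1]$, an allocation $A$ is $\alpha$-MMS if $u_i(A_i)\ge\alpha\mu_i$ for all $i$. When the shares are negative and $\alpha\in(0,1]$, it is $1/\alpha$-MMS if $u_i(A_i)\ge\mu_i/\alpha$ for all $i$.
\end{definition}

\section{Equal-Sum Partitions}

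From now on $n=3$, and the items are the ten integers
\[
M=\{39,45,47,49\}\cup\{24,26,28,32,34,36\}.
\]
Write $s(S)$ for the sum of the members of $S$. The odd items and the even items each sum to $180$, so $s(M)=360$. Table~\ref{tab:partitions} gives one partition into bundles of sum $120$ for each of the three pairings of the odd items.

\begin{table}[ht]
\centering
\caption{Three equal-sum partitions. The even items in the triples of $P_j$ are $30\pm 2j$.}
\label{tab:partitions}
\medskip
\begin{tabular}{cccc}
\toprule
 & Triple & Triple & Remaining items\\
\midrule
$P_1$ & $\{45,47,\mathbf{28}\}$ & $\{39,49,\mathbf{32}\}$ & $\{24,26,34,36\}$\\
$P_2$ & $\{45,49,\mathbf{26}\}$ & $\{39,47,\mathbf{34}\}$ & $\{24,28,32,36\}$\\
$P_3$ & $\{47,49,\mathbf{24}\}$ & $\{39,45,\mathbf{36}\}$ & $\{26,28,32,34\}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{lem:partitions}
Up to the order of the bundles, $P_1,P_2,P_3$ are the only partitions of $M$ into three bundles of sum $120$.
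\end{lemma}

\begin{proof}
A bundle of sum $120$ contains an even number of odd items, and it cannot contain all four, as they sum to $180$. So the odd items lie in two bundles, a pair in each. Each pair is accompanied by exactly one even item: with none the sum is at most $47+49<120$, and with two or more it is at least $39+45+24+26>120$. That item equals $120$ minus the sum of the pair. Hence the pairing determines the partition, and all three pairings appear in Table~\ref{tab:partitions}.
\end{proof}

One may picture the odd items as the vertices of the complete graph $K_4$ and the even items as its edges, the edge $ab$ being the number $120-a-b$. The three partitions then correspond to the three perfect matchings. In the next section each agent gets a bonus on the edges of one matching.

\section{Approximate MMS in 2-D}

For $i\in\{1,2,3\}$, define the perturbation
\[
p_i(k)=
\begin{cases}
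-1 & \text{if $k$ is odd},\\
\phantom{-}2 & \text{if } k=30\pm 2i,\\
\phantom{-}0 & \text{otherwise},
\end{cases}
\qquad\qquad p_i(S)=\sum_{k\in S}p_i(k).
\]
Then $p_i(M)=0$, and $p_i(S)\le 4$ for every $S$. Our instance has two parameters. A sign $\sigma$ selects goods or chores, and a number $t$ sets the share.

\begin{example}\label{ex:main}
For $\sigma\in\{1,-1\}$ and $t\in[-1,1]$, let $V(\sigma,t)$ be the profile
\[
v'_{ik}=\frac{t}{10}-72\sigma,\qquad v_{ik}=v'_{ik}+6\sigma k+p_i(k)
\qquad (i\in N,\ k\in M).
\]
\end{example}

We have $\sigma v'_{ik}<0$, and $k\ge24$ gives $\sigma v_{ik}\ge-72.1+144-2>0$. Thus $\sigma=1$ gives goods with negative externalities, and $\sigma=-1$ gives chores with positive externalities. Since there are ten items, \eqref{eq:def} becomes
\begin{equation}\label{eq:u}
u_i(S)=t+6\sigma\bigl(s(S)-120\bigr)+p_i(S).
\end{equation}

\begin{lemma}\label{lem:gap}
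In $V(\sigma,t)$ every agent has maximin share $t$, and every allocation gives some agent utility at most $t-2$.
\end{lemma}

\begin{proof}
Each bundle of $P_i$ has sum $120$ and $p_i$-value $0$: the triples have $p_i$-value $-1-1+2$, and $p_i$ vanishes on the remaining items. By~\eqref{eq:u}, all three bundles are worth $t$ to agent $i$, so $\mu_i\ge t$. Since $s(M)=360$ and $p_i(M)=0$, agent $i$'s utilities for the three bundles of any partition add up to $3t$. Hence $\mu_i=t$.

Now let $A$ be any allocation. The three integers $\sigma\bigl(s(A_i)-120\bigr)$ add up to $0$. If they are not all $0$, one of them is at most $-1$, and that agent has
\[
u_i(A_i)\le t-6+4=t-2.
\]
If they are all $0$, the bundles form some $P_j$ by Lemma~\ref{lem:partitions}. At least one of its two triples goes to an agent $i\ne j$. This triple contains two odd items and neither of the items $30\pm2i$, so $u_i(A_i)=t-2$.
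\end{proof}

It remains to choose $t$.

\begin{theorem}[cf.\ {\cite[Theorem 2]{MPG}}]\label{thm:main}
Consider additive 2-D instances with three agents and ten items. Both statements below hold for goods with negative externalities, and both hold for chores with positive externalities.
\begin{enumerate}
\item[(a)] There is an instance with all $\mu_i>0$ that has no $\alpha$-MMS allocation for any $\alpha\in[0,1]$.
\item[(b)] For every $\alpha\in(0,1]$, there is an instance with all $\mu_i<0$ that has no $1/\alpha$-MMS allocation.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\sigma=1$ for goods or $\sigma=-1$ for chores, and apply Lemma~\ref{lem:gap}. For (a), let $t=1$. Every allocation has an agent with $u_i(A_i)\le-1<0\le\alpha\mu_i$. For (b), let $t=-\alpha$. Every allocation has an agent with $u_i(A_i)\le-\alpha-2<-1=\mu_i/\alpha$.
\end{proof}

Part (a) for goods and part (b) for chores together make up the result of~\cite{MPG}.

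\begin{remark}
The instance in (b) depends on $\alpha$, as does the one in~\cite{MPG} through its parameter $\epsilon_1$. This is unavoidable. In a fixed instance with negative shares, $\mu_i/\alpha\to-\infty$ as $\alpha\to0$, so every allocation is $1/\alpha$-MMS for small enough $\alpha$.
\end{remark}

\begin{remark}
We have not used the reduction from 2-D to 1-D in \cite[Theorem 1]{MPG}. It replaces $u_i$ by $u_i-u_i(\emptyset)$, and the constant cancels whenever a utility of agent $i$ is compared with another of its utilities, with an average of them, or with its share. In particular, Lemma~\ref{lem:gap} shows that the 1-D additive item values $6\sigma k+p_i(k)$ admit no MMS allocation. So the argument also reproves the three-agent non-existence results for goods~\cite{KPW} and chores~\cite{ARSW} on which the original proof rests.
\end{remark}

\section{Conclusion}

We proved from the definitions that no multiplicative approximation of MMS can be guaranteed to three agents with additive 2-D valuations, whether the items are goods with negative externalities or chores with positive externalities. Parity leaves three candidate partitions, and each has two bundles that only one agent accepts. Two questions about the method remain. (i) Is there an equally symmetric construction with nine items, the number used in~\cite{FST}? (ii) Does the use of perfect matchings extend to an equally short proof for every number of agents $n\ge3$?

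\end{document}
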